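# Short Proofs of Structure Identifiability for Event-Driven Continuous Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a direct proof of the main theorem of Bhattacharjya et al. (2020), which characterizes the graphs (S-maps) that can represent an event-driven continuous time Bayesian network. With the theorem's first condition read as equality of a variable's transition rates, the proof reduces to two equalities, and the unique minimal S-map follows at once. We then treat the accompanying claim that hill climbing with the BIC score is consistent. As printed, that claim is false. We prove almost sure consistency when the search starts from an S-map and each configuration of a variable and its starting parents is observed for a time that outgrows the logarithm of the data size. The proof rests on one elementary inequality and needs neither stationarity nor ergodicity. Examples show that neither requirement can simply be dropped.

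## Introduction

Many systems consist of discrete variables that change at irregular times under the influence of outside events. A continuous time Bayesian network (CTBN) (Nodelman, Shelton, and Koller 2002) lets the transition rates of each variable depend on the current values of its parents. The event-driven CTBN (ECTBN) of Bhattacharjya et al. (2020), hereafter BSG, also lets them depend on features of the event history. Since the graph is the part of the model that users interpret, three questions arise:

- *Representation* – which graphs can generate a given process? This is BSG Theorem 9, which its authors call their main theorem.
- *Uniqueness* – is there a smallest such graph? This is BSG Theorem 10.
- *Learning* – does greedy search recover it from data? This is BSG Theorem 11.

BSG view an ECTBN as a family of CTBNs and adapt the argument of Nodelman, Shelton, and Koller (2003). That argument first represents the process on a fully connected graph and shows that the parameters of this representation are unique. Both steps can be skipped, because the local rates are already entries of the joint intensity matrix.

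**Contributions.** This paper makes three contributions. (1) We prove the representation and uniqueness theorems directly from the definitions, with no auxiliary network and no CTBN theorem. The first condition of BSG Theorem 9 must be read as equality of transition rates, since its diagonal readings are false. (2) We show that no learner can satisfy BSG Theorem 11 as printed. (3) We prove that theorem for a search started at an S-map whose parent configurations are all observed for long enough. A single inequality handles both missing and superfluous parents.

## Related Work

The closest results are Theorems 5.3–5.6 and 5.9 of Nodelman, Shelton, and Koller (2003), and their extensions by BSG. The former paper states its representation theorems without proof. It sketches consistency for the global maximizer of the score and sets aside the limitations of the search. BSG defer their proofs to an appendix that is not part of the published paper and that we have not seen. Our comparisons are therefore with the arguments as these papers outline them. The idea of reading a graph from the coordinates on which rates depend is older, and underlies composable Markov processes (Schweder 1970; Didelez 2007).

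Backward deletion from a model containing the truth appears in greedy equivalence search (Chickering 2002) and in the learner for graphical event models of Gunawardana and Meek (2016). Shpak, Miasojedow, and Rejchel (2020) prove consistency of a thresholded Lasso for binary CTBNs with log-linear rates, using a stationary distribution and a spectral gap.

Our probabilistic tools are classical. Bounding a log likelihood ratio by a Hellinger distance is a standard device; see van de Geer (1995) for counting processes. Deducing strong consistency from an almost sure fluctuation bound follows Hannan and Quinn (1979) and Nishii (1988). Parity, used in our last example, is a familiar obstacle to greedy search.

## ECTBNs: Model Description and Learning

### Notation

Let $\mathcal X$ be a finite set of state variables with finite domains, and let $\mathcal E$ be a finite set of event labels. For each $E\in\mathcal E$ and $X\in\mathcal X$, a given function $\sigma_{E,X}$ maps the history of $E$ to a *feature* $S_{E,X}$ with finite range. We assume that each variable and feature has at least two possible values, since constant ones can be discarded.

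A vector $\mathbf s$ of feature values is *admissible* if, for each label $E$ separately, a single history of $E$ produces all the entries $s_{E,X}$. The set of admissible vectors is $\mathcal A$. The *candidate parents* of $X$ are
$$\mathbf C_X=(\mathcal X\setminus\{X\})\cup\{S_{E,X}:E\in\mathcal E\}.$$
A *configuration* of a set of variables and features assigns a value to each member. Admissibility does not link different labels, so the configurations of $\{X\}\cup\mathbf C_X$ form a full Cartesian product.

For a joint state $\mathbf x$, let $\mathbf x^{X\to b}$ be the result of changing its entry $x_X$ to $b$.

### Formulation

**Definition 1.** *A* process *is a family of intensity matrices $(\tilde q_{\mathbf x\mathbf x'|\mathbf s})$ on joint states, one for each $\mathbf s\in\mathcal A$. It is* variable based *if $\tilde q_{\mathbf x\mathbf x'|\mathbf s}=0$ whenever $\mathbf x$ and $\mathbf x'$ differ in more than one variable. The* row of $X$ *is*
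$$r_X(\mathbf x,\mathbf s)=\big(\tilde q_{\mathbf x\,\mathbf x^{X\to b}|\mathbf s}\big)_{b\ne x_X}.$$

**Definition 2.** *A* modified graph *assigns to each $X$ a parent set $\mathbf U_X\subseteq\mathbf C_X$.* Local rates *for the graph are numbers $q_{xb|\mathbf u}\ge0$, one for each $X$, each pair of values $x\neq b$ of $X$, and each configuration $\mathbf u$ of $\mathbf U_X$. Their* amalgamation *is the variable based process with*
$$\tilde q_{\mathbf x\,\mathbf x^{X\to b}|\mathbf s}=q_{x_Xb|\mathbf u},$$
*where $\mathbf u$ is read from $(\mathbf x,\mathbf s)$ and the diagonal entries make each matrix row sum to zero. The graph is an* S-map *for a process if that process is the amalgamation of some local rates for the graph.*

The *complete* graph has $\mathbf U_X=\mathbf C_X$ for every $X$. As in BSG, edges between event labels are not learned.

### Learning ECTBNs

**Data.** We observe on $[0,t]$ a process that has an S-map. This is the case when the data come from an ECTBN whose generating functions are among the given $\sigma_{E,X}$. Let $N$ be the number of state transitions. Let $n\ge N$ be the data size used in the score, which may also count events.

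Fix $X$. A *cell* is a pair $c=(z,b)$, where $z$ is a configuration of $\{X\}\cup\mathbf C_X$ and $b$ differs from the value of $X$ in $z$. Write:

- $r_c$ for the true rate at which $X$ jumps to $b$ from $z$;
- $T_c$ for the time spent in $z$ up to time $t$;
- $M_c$ for the number of those jumps up to time $t$.

That $r_c$ is a conditional intensity means that the counting process $M_c$ has compensator $r_cT_c$. We assume nothing further about how events arrive.

**Score.** The log likelihood of a table of rates $\rho=(\rho_c)\ge0$ is
$$L(\rho)=\sum_c\big(M_c\log\rho_c-T_c\rho_c\big),\qquad 0\log0=0.$$
This is the logarithm of the factor for $X$ in BSG's equation (5), with $\rho=q\theta$. Let $\ell(\mathbf U)$ be the supremum of $L(\rho)$ over tables that depend only on $b$ and the values of $X$ and $\mathbf U$. Then
$$\mathrm{BIC}(\mathbf U)=\ell(\mathbf U)-\tfrac12\,d(\mathbf U)\log n,\qquad d(\mathbf U)=|\mathrm{Val}(X)|^2\prod_{V\in\mathbf U}|\mathrm{Val}(V)|.$$
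We use only that $d$ is integer valued and strictly increasing under inclusion.

**Search.** Hill climbing treats each $X$ separately. It adds or deletes one parent at a time for as long as some such move raises the score. Our results hold for any choice among the improving moves, including BSG's choice of the best one.

## Structure Identifiability

All proofs for this section are in Appendix A. We begin with the main theorem, BSG Theorem 9.

**Theorem 3.** *A modified graph is an S-map for a process if and only if the process is variable based and, for every $X$:*

1. *$r_X(\mathbf x,\mathbf s)=r_X(\mathbf x',\mathbf s)$ for all $\mathbf s\in\mathcal A$ and all $\mathbf x,\mathbf x'$ that agree on $X$ and the state variables in $\mathbf U_X$;*
2. *$r_X(\mathbf x,\mathbf s)=r_X(\mathbf x,\mathbf s')$ for all $\mathbf x$ and all $\mathbf s,\mathbf s'\in\mathcal A$ that agree on the features in $\mathbf U_X$.*

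**Remark.** BSG print condition 1 as $\tilde q_{\mathbf x\mathbf x|\mathbf s}=\tilde q_{\mathbf x'\mathbf x'|\mathbf s}$. This has to mean equality of the rows of $X$: Example 10 shows that neither the joint diagonal nor the exit rate of $X$ will do. For binary $X$, the row is just the exit rate. The variable based requirement is explicit in Nodelman, Shelton, and Koller (2003) and implicit in BSG.

When an S-map exists, $r_X$ is a function of the configuration of $\{X\}\cup\mathbf C_X$. The smallest S-map can then be written down, which gives BSG Theorem 10.

**Definition 4.** *A* witness *for $V\in\mathbf C_X$ is a pair of configurations of $\{X\}\cup\mathbf C_X$ that differ only at $V$ and give different rows of $X$. Let $\mathbf U_X^*$ be the set of candidates that have a witness, and let $\hat{\mathcal G}$ be the graph with these parent sets.*

**Theorem 5.** *If a process has an S-map, then its S-maps are exactly the modified graphs containing $\hat{\mathcal G}$. In particular, $\hat{\mathcal G}$ is its unique minimal S-map.*

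We turn to learning. The following deterministic inequality takes the place of any asymptotic analysis of the parameter estimates.

**Lemma 6.** *Let $M_c,T_c,r_c\ge0$ be finitely many numbers with $M_c=0$ whenever $r_cT_c=0$. Put*
$$K=\sum_{c:\;r_cT_c>0}\frac{(M_c-r_cT_c)^2}{r_cT_c}.$$
*Then every table $\rho\ge0$ satisfies*
$$L(\rho)\le L(r)+2K-\tfrac12\sum_cT_c\big(\sqrt{\rho_c}-\sqrt{r_c}\big)^2. \tag{1}$$

So no model gains more than $2K$ over the truth, and a model that cannot match the true rates pays in proportion to the observation time. The next lemma says that $K$ is negligible beside the penalty.

**Lemma 7.** *Take $r$ to be the true rates, and suppose $n\to\infty$ as $t\to\infty$. Almost surely, $M_c=0$ whenever $r_cT_c=0$, $M_c\le2r_cT_c+O(1)$, and $K=o(\log n)$.*

Fix $X$, write $\mathbf U^*=\mathbf U_X^*$, and let $\mathbf U^*\subseteq\mathbf U_0\subseteq\mathbf C_X$. Call $V\in\mathbf U^*$ *exposed in $\mathbf U_0$* if there are two configurations $y,y'$ of $\{X\}\cup\mathbf U_0$ that differ only at $V$, give different rows, and have occupation times satisfying
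$$\min(T_y,T_{y'})/\log n\to\infty.$$

**Theorem 8.** *Suppose the process has an S-map and $n\to\infty$. Almost surely, the following hold for all sufficiently large $t$.*

*(a) If $\mathbf U^*\subseteq\mathbf U\subsetneq\mathbf U'$, then $\mathrm{BIC}(\mathbf U)>\mathrm{BIC}(\mathbf U')$.*

*(b) If every member of $\mathbf U^*$ is exposed in $\mathbf U_0$, then $\mathbf U^*$ is the unique best scoring subset of $\mathbf U_0$. Hill climbing from $\mathbf U_0$ deletes the members of $\mathbf U_0\setminus\mathbf U^*$ one at a time and stops at $\mathbf U^*$.*

To state the corrected BSG Theorem 11, let $q_{x|\mathbf u}$, $M[x|\mathbf u]$ and $T[x|\mathbf u]$ be the exit rate, the number of exits and the occupation time of $X=x$ under the parent configuration $\mathbf u$.

**Corollary 9.** *Let $\mathcal G_0$ be any S-map, such as the generating graph or the complete graph. Suppose that almost surely $N\to\infty$, $\log n=o(N)$, and every configuration $(x,\mathbf u)$ of a variable and its parents in $\mathcal G_0$ satisfies:*

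*(i) $\liminf M[x|\mathbf u]/N>0$ if $q_{x|\mathbf u}>0$;*

*(ii) $T[x|\mathbf u]/\log n\to\infty$ if $q_{x|\mathbf u}=0$.*

*Then almost surely, for all sufficiently large $t$, hill climbing from $\mathcal G_0$ returns $\hat{\mathcal G}$. If $\mathcal G_0$ is complete, $\hat{\mathcal G}$ is also the unique global maximizer of the score.*

**Remark.** Condition (i) is BSG's hypothesis, with a lower limit in place of a limit. Condition (ii) is empty when all exit rates are positive, and $\log n=o(N)$ is automatic when $n=N$. The corollary departs from the printed theorem in three substantive ways: it imposes (i) on the starting graph, it adds (ii), and it starts from an S-map, whereas BSG leave the start unspecified. Examples 11–13 show that none of these changes can simply be omitted.

## Counterexamples

A binary variable *flips at rate $\lambda$* if it leaves either of its values at that rate. Only Example 11 involves events.

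**Example 10 (diagonal readings of condition 1).** Let $X$ and $Y$ be independent binary variables. Let $X$ flip at rate 1, and let $Y$ leave 0 at rate 1 and leave 1 at rate 2. The empty graph is an S-map. Yet the states $(0,0)$ and $(0,1)$ agree on $X$ and have joint diagonal entries $-2$ and $-3$.

Next let $Y$ flip at rate 1, and let $X\in\{0,1,2\}$ jump to $X+1+Y \pmod 3$ at rate 1. All exit rates and the joint diagonal are constant, but the empty graph is not an S-map.

**Example 11 (condition (i) on the generating graph is not enough).** Two labels occur alternately. The label $E_1$ occurs after an exponential wait of mean 1. Its $k$th occurrence is followed by $E_2$ after an exponential *delay* of mean $2^{-k}$, and then the next wait begins. Let $S_i$ be the parity of the number of occurrences of $E_i$. Then $S_1\ne S_2$ only during the delays, whose total length $\Delta$ has mean 1.

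In model $i\in\{1,2\}$, a single binary variable $X$ flips at rate $1+S_i$, so the minimal S-map is $S_i\to X$. Removing the delays turns $(X,S_i)$ into an irreducible four-state Markov chain, apart from finitely many extra flips of $X$. These at most interchange the values of $X$ from some time on. Hence each $M[x|s_i]/N$ has a positive limit. Both models satisfy BSG's hypothesis, with all rates of $X$ positive.

Couple the models by using the same events, the same initial state, and two further independent unit rate Poisson processes. In model $i$, let $X$ flip at every point of the first process, and at those points of the second where $S_i=1$. With probability $\mathbb E e^{-\Delta}>0$, no point of the second process falls in a delay, and the two data sets then coincide forever. No learner can be consistent for both models.

**Example 12 (condition (ii) cannot be dropped).** Let the binary variable $Y$ start at 0 and never move, and let $X$ flip at rate $1-Y$. The minimal S-map is $Y\to X$, and (i) holds even for the complete graph. But $\ell(\{Y\})=\ell(\emptyset)$ for $X$, so the search deletes the edge.

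**Example 13 (the start cannot be arbitrary).** Let $Y$ and $Z$ flip at rate 1. Let $X$ flip at rate 1 when $Y=Z$ and at rate 2 otherwise, so $\mathbf U_X^*=\{Y,Z\}$. The joint intensity matrix is symmetric and irreducible, so the stationary law is uniform and (i) holds for the complete graph.

By the central limit theorem for finite Markov chains, each of the eight occupation times is $t/8+O_P(\sqrt t)$. Also $M_c-r_cT_c=O_P(\sqrt t)$, since it is a martingale with variance at most $2t$. Merge the cells of $X$ that differ only in $Z$. Each merged cell has
$$T=t/4+O_P(\sqrt t),\qquad M-\tfrac32T=O_P(\sqrt t).$$
Apply Lemma 6 to the merged cells, with the constant table $3/2$ in place of $r$. Then $K=O_P(1)$, so $\ell(\{Y\})\le\ell(\emptyset)+O_P(1)$. The same holds for $Z$. Adding either parent costs at least $\frac12\log n$ in penalty. With probability tending to one, hill climbing from the empty graph gives $X$ no parents.

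## Conclusions

A graph represents a variable based process exactly when each variable's row is determined by that variable and its parents. The representation and uniqueness theorems for ECTBNs both follow from this observation. Consistency of hill climbing does not hold in the generality originally stated. It does hold from any S-map in which the true parents are exposed, and inequality (1) supplies both halves of the proof.

## References

Aalen, O. O., and Hoem, J. M. 1978. Random time changes for multivariate counting processes. *Scand. Actuar. J.* 1978(2):81–101.

Bhattacharjya, D.; Shanmugam, K.; Gao, T.; Mattei, N.; Varshney, K. R.; and Subramanian, D. 2020. Event-driven continuous time Bayesian networks. In *Proc. AAAI Conf. Artif. Intell. (AAAI)*.

Brown, T. C., and Nair, M. G. 1988. A simple proof of the multivariate random time change theorem for point processes. *J. Appl. Probab.* 25(1):210–214.

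Chickering, D. M. 2002. Optimal structure identification with greedy search. *J. Mach. Learn. Res.* 3:507–554.

Didelez, V. 2007. Graphical models for composable finite Markov processes. *Scand. J. Stat.* 34:169–185.

Gunawardana, A., and Meek, C. 2016. Universal models of multivariate temporal point processes. In *Proc. Int. Conf. Artif. Intell. Stat. (AISTATS)*, 556–563.

Hannan, E. J., and Quinn, B. G. 1979. The determination of the order of an autoregression. *J. R. Stat. Soc. B* 41(2):190–195.

Meyer, P.-A. 1971. Démonstration simplifiée d'un théorème de Knight. In *Séminaire de Probabilités V*, 191–195.

Nishii, R. 1988. Maximum likelihood principle and model selection when the true model is unspecified. *J. Multivariate Anal.* 27(2):392–403.

Nodelman, U.; Shelton, C. R.; and Koller, D. 2002. Continuous time Bayesian networks. In *Proc. Conf. Uncertainty Artif. Intell. (UAI)*, 378–387.

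Nodelman, U.; Shelton, C. R.; and Koller, D. 2003. Learning continuous time Bayesian networks. In *Proc. Conf. Uncertainty Artif. Intell. (UAI)*, 451–458.

Schweder, T. 1970. Composable Markov processes. *J. Appl. Probab.* 7(2):400–410.

Shpak, M.; Miasojedow, B.; and Rejchel, W. 2020. Structure learning for CTBN's via penalized maximum likelihood methods. arXiv:2006.07648.

van de Geer, S. 1995. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23(5):1779–1801.

## Appendix A: Proofs

**Proof of Theorem 3.** A graph is an S-map exactly when the process is variable based and, for every $X$,
$$r_X\text{ is determined by the values of }X\text{ and }\mathbf U_X. \tag{$*$}$$
Indeed, amalgamation copies the local rates into the rows. Conversely, under $(*)$ the rows themselves serve as local rates, and all remaining entries are forced.

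Conditions 1 and 2 are special cases of $(*)$. They also imply it: if $(\mathbf x,\mathbf s)$ and $(\mathbf x',\mathbf s')$ agree on $X$ and $\mathbf U_X$, then
$$r_X(\mathbf x,\mathbf s)\overset{1}{=}r_X(\mathbf x',\mathbf s)\overset{2}{=}r_X(\mathbf x',\mathbf s').\qquad\blacksquare$$

**Proof of Theorem 5.** If $(*)$ holds, no candidate outside $\mathbf U_X$ has a witness. Conversely, suppose $\mathbf U_X\supseteq\mathbf U_X^*$, and take two configurations that agree on $X$ and $\mathbf U_X$. Since configurations form a product, we can pass from one to the other by changing the other coordinates one at a time. None of those coordinates has a witness, so the row never changes, and $(*)$ holds. $\blacksquare$

**Proof of Lemma 6.** Work in one cell, drop its index, and put $h=\sqrt\rho-\sqrt r$. If $rT=0$, then $M=0$ and the cell contributes $-Th^2$ to $L(\rho)-L(r)$. Otherwise, use $\log(\rho/r)\le2h/\sqrt r$ and $\rho-r=2h\sqrt r+h^2$ to get
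$$M\log\frac\rho r-T(\rho-r)\;\le\;\frac{2h(M-rT)}{\sqrt r}-Th^2\;\le\;\frac{2(M-rT)^2}{rT}-\frac{Th^2}{2}.$$
The last step is $2\alpha\beta\le\alpha^2+\beta^2$ with $\alpha=h\sqrt{T/2}$. Sum over cells. $\blacksquare$

**Proof of Lemma 7.** We use the random time change theorem (Meyer 1971; Aalen and Hoem 1978; see also Brown and Nair 1988). It states that a counting process with unit jumps and continuous compensator $A(t)$ equals $\Pi(A(t))$ for a unit rate Poisson process $\Pi$, on an enlarged probability space if necessary. Thus $M_c=\Pi(r_cT_c)$ for each cell.

For $a\ge1$ we have $\mathbb E(\Pi(a)-a)^4=3a^2+a\le4a^2$. Doob's maximal inequality gives, for every $\varepsilon>0$,
$$P\Big(\sup_{a\le2^k}(\Pi(a)-a)^2\ge\varepsilon k2^k\Big)\le\frac4{\varepsilon^2k^2}.$$
By Borel–Cantelli, $(\Pi(a)-a)^2=o(a\log a)$ almost surely, and in particular $\Pi(a)\sim a$. Together with $\Pi(0)=0$, this proves the first two claims.

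If $r_cT_c\to\infty$, the cell's term in $K$ is $o(\log(r_cT_c))$. This is $o(\log n)$ because $r_cT_c\sim M_c\le n$. Otherwise $r_cT_c$ increases to a finite limit, and the term is either absent or bounded for large $t$. There are finitely many cells, so $K=o(\log n)$. $\blacksquare$

**Proof of Theorem 8.** Work on the probability one event of Lemma 7. There are finitely many parent sets, so it suffices to prove each comparison for large $t$.

(a) If $\mathbf U\supseteq\mathbf U^*$, then $\mathbf U$ allows the true table $r$, by Theorem 5. Hence (1) gives
$$L(r)\le\ell(\mathbf U)\le L(r)+2K. \tag{2}$$
For $\mathbf U'\supsetneq\mathbf U$, it follows that $\mathrm{BIC}(\mathbf U)-\mathrm{BIC}(\mathbf U')\ge\frac12\log n-2K$, which is eventually positive.

(b) Let $\mathbf U\subseteq\mathbf U_0$ omit some $V\in\mathbf U^*$. Take $y,y'$ that expose $V$, and a target $b$ whose true rates $\lambda,\lambda'$ at $y,y'$ differ. Any table allowed by $\mathbf U$ assigns one rate $\mu$ to all cells with target $b$ whose configuration extends $y$ or $y'$. For every $\mu\ge0$,
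$$(\sqrt\mu-\sqrt\lambda)^2+(\sqrt\mu-\sqrt{\lambda'})^2\ge\tfrac12(\sqrt\lambda-\sqrt{\lambda'})^2.$$
Keeping only these cells in the sum in (1) gives
$$\ell(\mathbf U)\le L(r)+2K-\tfrac14\min(T_y,T_{y'})\,(\sqrt\lambda-\sqrt{\lambda'})^2.$$
The last term outgrows $\log n$, while $K$ and all penalties are $O(\log n)$. By (2), $\mathbf U$ eventually scores below every superset of $\mathbf U^*$. With (a), this makes $\mathbf U^*$ the unique best subset of $\mathbf U_0$.

Now consider the search at any set between $\mathbf U^*$ and $\mathbf U_0$. Adding a parent lowers the score, by (a). Deleting a member of $\mathbf U^*$ lowers it, as just shown. Deleting any other parent raises it, by (a). So the search removes exactly $\mathbf U_0\setminus\mathbf U^*$ and stops. $\blacksquare$

**Proof of Corollary 9.** Fix $X$ and let $\mathbf U_0$ be its parent set in $\mathcal G_0$. By Theorem 5, $\mathbf U_0\supseteq\mathbf U^*$. Summing the bound of Lemma 7 over cells gives
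$$M[x|\mathbf u]\le2q_{x|\mathbf u}T[x|\mathbf u]+O(1).$$
So (i) and $\log n=o(N)$ imply $T[x|\mathbf u]/\log n\to\infty$ when $q_{x|\mathbf u}>0$, and (ii) covers the remaining configurations. A witness for any $V\in\mathbf U^*$, restricted to $\{X\}\cup\mathbf U_0$, therefore exposes $V$. Apply Theorem 8(b) to each $X$. $\blacksquare$
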